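# Separating Theory from Bias in Belief Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent observes signals and reports the probability of an event. She holds an unknown theory of how the signals are generated, and she distorts her Bayesian posteriors by an unknown increasing function. Without restrictions on the theory, every such agent appears Bayesian (Shmaya and Yariv, 2008). We show that exchangeability reverses this conclusion. For any finite signal space, within a generic nonparametric class of smooth exchangeable theories, the agent's *ranking* of samples identifies her entire theory, and her reports then identify her distortion. Both are determined up to one linear-fractional transformation, an ambiguity that no such data can remove. With binary signals and a smooth distortion, this holds against all exchangeable theories. We also determine which finite questionnaires detect distortions. For almost every theory, a questionnaire either misses all small distortions or exposes any given analytic distortion that is not linear-fractional. For exchangeable signals, the switch occurs exactly when the sample size reaches the number of signal values.

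**JEL classification:** D01, D81, D83.

**Keywords:** Bayesian Updating, Exchangeability, Identification, Misspecification.

## 1. Introduction

### 1.1 Overview

An agent whose predictions look wrong may be applying Bayes' rule to a peculiar theory, or she may be distorting the posteriors of a sensible one. Shmaya and Yariv (2008) showed how hard it is to tell which. An updating rule is Bayesian under *some* theory as soon as each prediction lies in the convex hull of the predictions that can follow it. With two states, this condition involves only the order of the predictions, so every increasing distortion of Bayesian posteriors satisfies it. This paper shows that theory and distortion can be separated once the agent regards the signals as exchangeable, as she would draws with replacement from an urn of unknown composition.

For a concrete case, suppose the fraction of red balls in an urn is uniformly distributed. The agent is asked for the probability that a concealed draw was red. She computes the correct odds and then squares them. Having seen one red ball, she reports $4/5$. One more ball moves her report to $9/10$ (red) or $1/2$ (black). Two more move it to $16/17$ (both red), $9/13$ (one of each), or $4/13$ (both black).

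These reports satisfy the convex hull condition and ignore the order of the draws. A Bayesian who made them, however, would have to assign probability $273/2200$ to red followed by black, and $275/2200$ to black followed by red. So no exchangeable theory explains them. Could another distortion, or another prior over urns, escape detection? And what happens with three or more colors, where a prediction and its continuations no longer reveal the probability of the next signal?

Our main result covers any finite signal space and any increasing distortion. It concerns theories whose prior over urns has a smooth density and satisfies two explicit generic conditions. If two such theories agree on which samples make the event more likely than which, then each is a linear recombination of the other. Ordinal answers about a single event therefore determine an infinite-dimensional theory up to three numbers. The numerical reports determine the distortion up to the same three numbers. With three or more states, the agent's distribution over signal sequences is identified exactly, although she is never asked to forecast a signal.

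The proof compares the two theories on large samples. At first order, an adjusted ratio of their densities is constant along the orbits of a replicator dynamic, and hence constant. At second order, the Schwarzian derivative of the distortion solves a differential equation whose nonzero solutions blow up at a corner of the simplex.

The remaining results drop smoothness of the rival theory. With binary signals, the conclusion holds for smooth distortions against every exchangeable theory. For finite questionnaires, including those that present arbitrary events, a counting condition decides whether distortions can be detected. Applied to exchangeable signals with $m$ values, it shows that samples of size $m$ are necessary and sufficient.

### 1.2 Related Literature

Shmaya and Yariv (2008) characterize exchangeable Bayesian rules for two states and two informative signals. They do not treat larger signal spaces or unknown distortions in that setting. Later work has mostly emphasized how little Bayes' rule restricts. Shmaya and Yariv (2016) obtain an "anything goes" result when subjects may hold arbitrary conjectures about the experiment. Molavi (2025) finds essentially no restrictions on posteriors when the state space is finite and the prior has full support. Bohren and Hauser (2024) show that an updating rule, together with a forecast of future beliefs, pins down a misspecified model. We observe no forecasts and let a wrong model and a distortion be present together.

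Distortions of posteriors go back at least to Grether (1980). See de Clippel and Zhang (2022) and Chambers, Masatlioglu, and Raymond (2023) for recent treatments.

Identification is known when the data are richer. Building on Billot, Gilboa, Samet, and Schmeidler (2005), Hamze Bajgiran and Owhadi (2021) obtain a unique Bayesian representation from non-collinear predictions on all subsets of a finite space. Non-collinearity excludes two states. Diaconis and Ylvisaker (1979) recover conjugate priors from linear posterior expectations of the whole mean vector.

The closest result in form is Bolker's (1966) uniqueness theorem, in which a ranking of events determines a quotient of measures up to a linear-fractional map. Bolker ranks an entire atomless algebra, and his argument relies on taking unions. Our agent ranks only the countably many finite samples.

Several tools are borrowed. Reducing an equality of two means to differential equations is the method of Losonczi (1999). The six-prediction identity tested in the example is a multi-ratio condition, which Konopelchenko and Schief (2002) connect with Schwarzian equations. The counting condition of Section 5 comes from Develin, Martin, and Reiner (2007). The first part of Theorem 3 follows directly from their theorem. Its second part and the sample-size threshold are, to our knowledge, new.

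### 1.3 Structure of the Paper

Section 2 sets up the model. Section 3 states and proves the main result. Section 4 admits arbitrary rival theories. Section 5 treats finite questionnaires, and Section 6 applies it to samples of bounded size. Section 7 concludes. The Appendix contains the longer proofs.

## 2. The Model

The states are $K=\{0,1\}$ and the signals are $S=\{1,\dots,m\}$, with $m\ge2$. A *sample* is a vector of counts $n\in\mathbb N^m$, of size $|n|=\sum_s n_s$. An *urn* is a point $\theta$ of the simplex $\Theta=\Delta(S)$. We write $e_s$ for the $s$-th unit vector and $\theta^n=\prod_s\theta_s^{n_s}$.

By de Finetti's theorem, a distribution on $K\times S^\infty$ under which signals are exchangeable given the state corresponds to a pair $\mu=(\mu_0,\mu_1)$ of measures on $\Theta$ whose sum $\bar\mu$ is a probability measure. We call $\mu$ a *theory* if
$$M_\mu(n)=\int\theta^n\,d\bar\mu>0\quad\text{for every }n.$$
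The posterior probability of state 1 is
$$\tau_\mu(n)=\frac{\int\theta^n\,d\mu_1}{\int\theta^n\,d\bar\mu}.$$
A theory $\mu$ *explains* an updating rule $\tau:\mathbb N^m\to[0,1]$ if $\tau=\tau_\mu$.

A *bias* is a strictly increasing function $\varphi:[0,1]\to[0,1]$. It is *smooth* (respectively, *analytic*) if it is $C^\infty$ (respectively, real-analytic) on $(0,1)$, with $\varphi'>0$ there. An agent with theory $\mu$ and bias $\varphi$ reports $\varphi\circ\tau_\mu$.

**Definition (Equivalence)** *Theories $\mu$ and $\nu$ are equivalent if, for some real numbers with $ad-bc>0$,*
$$\nu_1=a\mu_1+b\bar\mu,\qquad \bar\nu=c\mu_1+d\bar\mu. \tag{1}$$

In that case $\tau_\nu=(a\tau_\mu+b)/(c\tau_\mu+d)$. Such *linear-fractional* maps include multiplying the odds by a constant and averaging the posterior with a fixed belief. No collection of reports can distinguish these biases from the change of theory in (1).

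A theory is *smooth* if
$$d\bar\mu=p(\theta)\prod_s\theta_s^{\alpha_s-1}\,d\theta,\qquad d\mu_1=f\,d\bar\mu,$$
where $\alpha\in(0,\infty)^m$, and $p:\Theta\to(0,\infty)$ and $f:\Theta\to[0,1]$ are $C^\infty$ on the closed simplex. Here $f(\theta)$ is the belief the agent would hold if she knew the urn. The observer knows none of $\alpha$, $p$, and $f$.

Let $D_sf(x)$ be the derivative of $f$ at $x$ in the direction $e_s-x$. Call $x$ a *rest point* if $x_sD_sf(x)=0$ for all $s$. Equivalently, $x$ is a critical point of $f$ restricted to the smallest face containing $x$. All vertices and all global extrema of $f$ are rest points.

**Definition (Regularity)** *A smooth theory is regular if:*

*(R1) It has finitely many rest points and, when $m=2$, each is a local maximum or minimum of $f$.*

*(R2) The $m\times m$ matrix $D=\big(D_tf(e_s)\big)_{s,t}$ is nonsingular.*

Regularity does not restrict $\alpha$ or $p$, and it holds for a $C^2$-open and dense set of functions $f$. Indeed, (R1) holds when $f$ has only nondegenerate critical points on every closed face, and this condition and (R2) are both open. For density, first shrink $f$ slightly toward $1/2$. Adding $\epsilon(1-\sum_s\theta_s^2)$ adds $2\epsilon$ to each off-diagonal entry of $D$, which secures (R2) for all but finitely many $\epsilon$. Adding a small generic linear function then secures nondegeneracy, by Sard's theorem. The theory in the Introduction is regular.

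We record three facts about a regular theory. Put $J=(\min f,\max f)$.

- **(F1)** $\tau_\mu(n)\in J$ for every $n$, because the posterior over urns has full support.
- **(F2)** If $|n|\to\infty$ and $n/|n|\to x$, then $\tau_\mu(n)\to f(x)$. The posterior has bounded density with respect to the Dirichlet distribution with parameter $n+\alpha$, which concentrates at $x$.
- **(F3)** Near each point of $J$ there is a smooth curve $u\mapsto x(u)$ of non-rest points with $f(x(u))=u$.

For (F3) it suffices to find one non-rest point on each level $u\in J$ and then move along a segment in its face. If $m\ge3$, the level set disconnects $\Theta$, so it is infinite. If $m=2$, then $f-u$ has finitely many zeros by Rolle's theorem and changes sign at one of them. That zero is not a local extremum, so it is not a rest point.

## 3. Main Result

Two theories *rank samples alike* if $\tau_\mu(n)\ge\tau_\mu(n')\iff\tau_\nu(n)\ge\tau_\nu(n')$ for all $n,n'$. The ranking is the part of an agent's behavior that her bias cannot affect. It turns out to reveal as much about her theory as (1) allows.

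**Theorem 1 (Identification)** *Let $S$ be any finite signal space with $m\ge2$, and let $\mu$ and $\nu$ be regular theories.*

1. *$\mu$ and $\nu$ rank samples alike if and only if they are equivalent.*
2. *If $\varphi_1\circ\tau_\mu=\varphi_2\circ\tau_\nu$ for two biases $\varphi_1,\varphi_2$, then (1) holds, and*
$$\varphi_1(u)=\varphi_2\Big(\frac{au+b}{cu+d}\Big)$$
*at every value $u$ of $\tau_\mu$. These values are dense in $J$.*

The proof uses the vector field
$$X(x)=\sum_s x_sD_sf(x)\,(e_s-x).$$
Since $\sum_sx_sD_sf(x)=0$, its $s$-th coordinate is $x_sD_sf(x)$. It is the replicator dynamic with potential $f$ (Hofbauer and Sigmund, 1998). Its flow preserves $\Theta$, and its zeros are the rest points. Write $Xh$ for the derivative of a function $h$ along $X$, and set
$$v=Xf=\sum_sx_s(D_sf)^2,\qquad w=2\sum_sx_s(D_sf)^3+3\,d^2f(X,X),$$
where $d^2f$ is the Hessian of $f$.

We also use the *Schwarzian derivative*
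$$\Lambda=\Lambda_\varphi=\frac{\varphi'''}{\varphi'}-\frac32\Big(\frac{\varphi''}{\varphi'}\Big)^2.$$
It vanishes on an interval exactly when $\varphi$ is linear-fractional there, and it obeys the chain rule $\Lambda_{\varphi\circ\psi}=(\Lambda_\varphi\circ\psi)\,\psi'^2+\Lambda_\psi$.

The first lemma extracts two equations from large samples. Its proof is in the Appendix.

**Lemma 1 (Large Samples)** *Let $\mu$ be regular, let $\varphi$ be smooth on $J$ with $\varphi'>0$, and let $\nu$ be any theory with $\tau_\nu=\varphi\circ\tau_\mu$. Let $x$ be an interior point of $\Theta$ with $f(x)\in J$. Suppose that near $x$ we have $d\bar\nu=\rho\,d\bar\mu$ and $d\nu_1=\varphi(f)\,d\bar\nu$, with $\rho$ smooth and positive.*

*(a) $X\big(\rho^2\varphi'(f)\big)=0$ at $x$.*

*(b) If $\rho^2\varphi'(f)$ is constant near $x$, then at $x$*
$$3v^2\Lambda'(f)+2w\,\Lambda(f)=0. \tag{2}$$

**Lemma 2 (Propagation)** *Let $\mu$ be regular, let $\varphi$ be smooth on $J$ with $\varphi'>0$, and suppose (2) holds at every non-rest point.*

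*(a) On $J$, $\Lambda$ vanishes either everywhere or nowhere.*

*(b) Let $F(y)=f((1-y)e_s+ye_t)$ satisfy $F'(0)\ne0$. There is a constant $\kappa$ such that, for all small $y>0$,*
$$\Lambda(F(y))\,F'(y)^2\,\big(y(1-y)\big)^{4/3}=\kappa. \tag{3}$$

**Proof.** Along a curve from (F3), equation (2) reads $\Lambda'(u)=-\frac{2w}{3v^2}(x(u))\,\Lambda(u)$. By uniqueness for linear differential equations, the zero set of $\Lambda$ is open in $J$. It is also closed, which gives (a).

For (b), put $h=y(1-y)$. On the edge we have $D_tf=(1-y)F'$ and $D_sf=-yF'$, so
$$v=hF'^2,\qquad w=2hh'F'^3+3h^2F'^2F''.$$
The left side of (2) is therefore $3h^{2/3}F'$ times the derivative of the left side of (3). ■

**Proof of Theorem 1.** Equivalent theories rank samples alike, and part 2 follows from part 1 and (F2). So suppose that $\mu$ and $\nu$ rank samples alike. Let $(\alpha,p,f)$ and $(\tilde\alpha,q,g)$ describe them.

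*Step 1: The posteriors differ by a smooth function.* By (F2), $f(x)>f(y)$ implies $g(x)\ge g(y)$, and the same holds with $f$ and $g$ exchanged. Suppose $f(x)=f(y)$ while $g(x)>g(y)$. Then $f$ is constant on the nonempty open set $\{z:g(y)<g(z)<g(x)\}$, contrary to (R1). By symmetry, $f$ and $g$ have the same level sets. Hence $g=\varphi\circ f$ for an increasing bijection $\varphi$ between the intervals $f(\Theta)$ and $g(\Theta)$. Such a bijection is continuous.

Fix $n$. If $f(x)>\tau_\mu(n)$, large samples with frequencies near $x$ are ranked above $n$, so $\varphi(f(x))\ge\tau_\nu(n)$. The reverse inequality holds if $f(x)<\tau_\mu(n)$. By (F1) and continuity, $\tau_\nu=\varphi\circ\tau_\mu$.

Applying (F3) to both theories shows that $\varphi$ is smooth on $J$ and has a smooth inverse, so $\varphi'>0$ on $J$. This remains true, one-sidedly, at an endpoint of $J$ of the form $f(e_s)$. The reason is that, by (R2), each of $f$ and $g$ has a nonzero derivative along some edge leaving $e_s$. Let
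$$U=f^{-1}\big(J\cup\{f(e_1),\dots,f(e_m)\}\big).$$
This set contains the vertices and omits only finitely many points of $\Theta$. The function $H=(q/p)^2\varphi'(f)$ is smooth and positive on $U$.

*Step 2: The exponents agree.* Put $\beta=\tilde\alpha-\alpha$. The density of $\bar\nu$ with respect to $\bar\mu$ is $\rho=\theta^\beta q/p$. Lemma 1(a) gives
$$2\sum_t\beta_tD_tf+X\log H=0$$
on a dense subset of $U$, and hence on $U$. At a vertex $X=0$, so $D\beta=0$. By (R2), $\beta=0$. It follows that $H=\rho^2\varphi'(f)$ and $XH=0$.

*Step 3: $H$ is locally constant.* Follow the flow of $X$ from a non-rest point. Along the orbit $f$ strictly increases, since $Xf=v>0$. The limit set of the orbit is connected and, by LaSalle's invariance principle, consists of rest points. By (R1) it is a single rest point $y$. Since $H$ is constant on the orbit, its value there is
$$\big(q(y)/p(y)\big)^2\lim_{u\uparrow f(y)}\varphi'(u),$$
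and in particular this limit exists. The value depends only on $y$. Thus $H$ takes finitely many values on $U$. Being continuous, it is locally constant.

*Step 4: $\varphi$ is linear-fractional.* Lemma 1(b) now gives (2) at interior non-rest points, and by continuity at all non-rest points. By (R2), some edge satisfies the hypothesis of Lemma 2(b). By Step 1, $\Lambda$ is bounded near $f(e_s)$. Letting $y\downarrow0$ in (3) gives $\kappa=0$. Lemma 2(a) then gives $\Lambda=0$ on $J$.

So $\varphi(u)=(au+b)/(cu+d)$ with $ad-bc>0$. Since $\varphi$ is bounded, we may take $cu+d>0$ on the closure of $J$.

*Step 5: The theories are equivalent.* The formula $H=(ad-bc)\,q^2/\big(p^2(cf+d)^2\big)$ extends $H$ continuously to the connected set $\Theta$. It takes finitely many values, so it is constant. After rescaling $(a,b,c,d)$, we get $q=(cf+d)p$ and $gq=(af+b)p$. Together with $\tilde\alpha=\alpha$, this is (1). ■

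**Elicitation without Known Preferences.** Risk attitudes distort beliefs elicited by scoring rules (Offerman, Sonnemans, van de Kuilen, and Wakker, 2009). Part 1 needs no correction for them. It is enough that the agent's willingness to pay for one fixed bet be a strictly increasing function of her posterior. If, in addition, her bias is continuous and its values at three points of $J$ are known, then the linear-fractional map in part 2 has three fixed points, and no ambiguity remains.

**More States.** For a finite set $K$ of states, a theory is a family $(\mu_k)_{k\in K}$ with sum $\bar\mu$. Each state $k$ defines a two-state theory $(\bar\mu-\mu_k,\mu_k)$.

**Corollary 1 (Three or More States)** *Let $|K|\ge3$ and let the measures $\mu_k$ be linearly independent. Suppose that, for every $k$, the two-state theories derived from $\mu$ and $\nu$ are regular and rank samples alike. Then $\bar\nu=\bar\mu$, and $\nu_k=a\mu_k+b_k\bar\mu$ for a common $a>0$.*

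**Proof.** Theorem 1 gives $\bar\nu=c_k\mu_k+d_k\bar\mu$ and $\nu_k=a_k\mu_k+b_k\bar\mu$ for each $k$. For $k\ne l$, the measures $\mu_k,\mu_l,\bar\mu$ are linearly independent. Hence $c_k=0$, so $d_k=1$ and $a_k>0$. Summing the expressions for $\nu_k$ yields $a_k=1-\sum_lb_l$ for every $k$. ■

The distribution of signal sequences is then identified exactly. Posteriors are identified up to a common affine rescaling, such as a uniform pull toward a fixed belief.

**The Role of the Assumptions.** Identification can fail outside the regular class.

**Example 1 (Two Urns)** Suppose binary signals are informative and i.i.d. given the state, with nondegenerate urns. The posterior log-odds are then affine in the counts, with slopes of opposite signs, and every such function arises in this way (Shmaya and Yariv, 2008, Section 7). Raising the odds to a positive power gives the posteriors of a different pair of urns. Li and Liu (2026) note the same for any finite $S$. In the standard two-urn design, overreaction cannot be told apart from misperception of the urns.

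**Example 2 (Failure of (R2))** Let $m\ge3$, let $p$ be constant, and let $f(\theta)=\gamma\cdot\theta$ with distinct $\gamma_s\in[0,1]$. Then (R1) holds, but $D$ has rank two. The posterior $\gamma\cdot(n+\alpha)/(|n|+|\alpha|)$ depends on $\alpha$ only through $\gamma\cdot\alpha$ and $|\alpha|$. Inequivalent theories therefore make identical predictions.

**Example 3 (Normal Signals)** Let signals be i.i.d. $N(\vartheta,1)$ given $\vartheta$, where $\vartheta\sim N(\pm\delta,1)$ in two equally likely states. After $N$ signals the log-odds are $2\delta\sum_is_i/(N+1)$. Raising the odds to a power only rescales $\delta$. Exchangeability and smoothness thus do not suffice on arbitrary signal spaces. Steps 2–4 use the compactness and the corners of the simplex.

## 4. Arbitrary Rival Theories

Theorem 1 leaves open whether a biased agent could be explained by an irregular theory, for instance one with atoms or a singular prior. With binary signals she cannot.

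**Theorem 2 (Binary Signals)** *Let $m=2$, let $\mu$ be regular, and let $\varphi$ be a smooth bias. If any theory $\nu$ explains $\varphi\circ\tau_\mu$, then $\varphi$ is linear-fractional on $J$ and $\nu$ is equivalent to $\mu$.*

The bias may be singular at 0 and 1, as common probability weighting functions are. The proof, in the Appendix, first shows that $\nu$ must be smooth away from the rest points. This leaves the solutions of (3) with $\kappa\neq0$. They are excluded by samples in which one signal is rare.

## 5. Finite Questionnaires and Event-Based Predictions

We now consider finitely many questions and make no smoothness assumption on any theory. The formulation covers both samples and arbitrary events.

Let $P$ be a Borel space of outcomes. A *question* is a nonzero Borel function $\ell:P\to[0,1]$, the likelihood of the information shown to the agent. An event corresponds to its indicator. A sample $n$ corresponds to $\theta^n$, with $P=\Theta$. A *questionnaire* $\mathcal I$ is a finite set of pairwise nonproportional questions. For $I\subseteq\mathcal I$, let $\operatorname{rank}I$ be the dimension of its linear span, and put $r=\operatorname{rank}\mathcal I$.

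A theory is now a pair of measures on $P$ that gives every question positive probability. It matters only through the linear functionals $A(\ell)=\int\ell\,d\mu_1$ and $M(\ell)=\int\ell\,d\bar\mu$ on the span of $\mathcal I$. Its predictions are $\tau_\mu(\ell)=A(\ell)/M(\ell)$.

Predictions do not depend on total mass, so we leave it unnormalized. The pairs $(A,M)$ then form a convex cone $C\subseteq\mathbb R^{2r}$. Its interior is nonempty because point evaluations span the dual space. *Almost every theory* means every theory whose pair lies outside a Lebesgue-null subset of $C$.

**Definition (Sparsity)** *A questionnaire is sparse if $|I|<2\operatorname{rank}I$ for every nonempty subset $I$.*

**Theorem 3 (Finite Questionnaires)**

1. *If $\mathcal I$ is sparse, then for almost every theory $\mu$, every vector of predictions sufficiently close to $\tau_\mu$ is explained by some theory. In particular, no sufficiently small bias is detected.*
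2. *If $\mathcal I$ is not sparse and $\varphi$ is an analytic bias that is not linear-fractional, then for almost every theory $\mu$, no theory explains $\varphi\circ\tau_\mu$ on $\mathcal I$.*

Any family of events that are pairwise nested or disjoint is sparse. In each subfamily, the events that are not unions of smaller members are linearly independent and outnumber the others. The signal trees of Shmaya and Yariv (2008) therefore fall under part 1.

Their event-based counterexample contains three singletons and three pairs. These are six events of rank three, so the example falls under part 2. So does a design with two binary attributes, each of which may be revealed or withheld, which has nine events of rank four.

## 6. Sample Size and Exchangeability

Let $\mathcal I_T=\{\theta^n:|n|\le T\}$, with $T\ge1$. Then
$$|\mathcal I_T|=\binom{T+m}{m},\qquad r=\binom{T+m-1}{m-1}=\frac{m}{T+m}\,|\mathcal I_T|.$$
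The full questionnaire satisfies the sparsity inequality exactly when $T<m$. The next lemma, proved in the Appendix, shows that no subset violates it sooner. Its weak form also follows from Green's (1989) hyperplane restriction theorem.

**Lemma 3 (Counting)** *Every nonempty proper subset $I$ of $\mathcal I_T$ has $\operatorname{rank}I>\frac{m}{T+m}|I|$.*

**Theorem 4 (Critical Sample Size)** *Suppose predictions are observed for all samples of size at most $T$.*

1. *If $T<m$, then for almost every theory, no sufficiently small bias is detected. If also $m\ge3$, the predictions of almost every unbiased agent fail to determine her joint distribution of the state and the first $T$ signals.*
2. *If $T\ge m$, each analytic bias that is not linear-fractional is detected for almost every theory. Moreover, the predictions of almost every unbiased agent determine that joint distribution among all exchangeable theories.*

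The threshold yields a test of exchangeable Bayesian updating for any number of signal values. Given a rule $\tau$, let *system $(n,T)$* have unknowns $M(n')$ for $n'\ge n$ with $|n'-n|\le T$, and equations
$$M(n')=\sum_sM(n'+e_s),\qquad \tau(n')M(n')=\sum_s\tau(n'+e_s)M(n'+e_s) \tag{4}$$
for $|n'-n|<T$. Call $\tau$ *determinate* if, for every $n$, the solutions of system $(n,m)$ form a space of dimension at most one.

The proof of Theorem 4 shows that each of these requirements holds for almost every theory. When $m=2$, they all follow from Shmaya and Yariv's assumption that every signal is informative.

**Corollary 2 (Exchangeable Updating)** *A determinate rule is explained by a theory if and only if, for every $n$, system $(n,m+1)$ has a strictly positive solution.*

**Proof.** Necessity holds with $M=M_\mu$. For sufficiency, let $M_n$ be a positive solution of system $(n,m+1)$ and put $\lambda(s|n)=M_n(n+e_s)/M_n(n)$. Both $M_n$ and $M_{n+e_s}$ solve system $(n+e_s,m)$, so they are proportional on its domain. Hence
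$$\lambda(s|n)\,\lambda(t|n+e_s)=M_n(n+e_s+e_t)/M_n(n),$$
which is symmetric in $s$ and $t$. The product of the weights $\lambda$ along a signal sequence therefore depends only on its counts. This product is a positive solution $M$ of (4) on all of $\mathbb N^m$, with $M(0)=1$. Applying de Finetti's theorem to $\tau M$ and $(1-\tau)M$ gives $\mu_1$ and $\mu_0$. ■

## 7. Conclusions

When the agent's theory is unrestricted, a bias in updating can be absorbed into the theory. Among regular exchangeable theories, only linear-fractional biases can be absorbed, and the agent's ranking of samples reveals the rest of her theory. The questionnaires that detect biases are described by a counting condition, which exchangeable samples first meet at size $m$.

The results have three limits. With three or more signal values, we prove joint identification only within the regular class, and we do not know whether Theorem 2 extends to that case. The null set in part 2 of Theorem 3 may depend on the bias. Finally, all results concern exact reports. The discrepancy in our opening example is small, and designing powerful tests for noisy reports is a separate problem.

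## Appendix

Throughout, $\mathbb E$ denotes expectation over urns under the posterior of $\mu$ given $n$. We write $\tau=\tau_\mu(n)=\mathbb Ef$, $z=f(\theta)-\tau$, and $\varepsilon=1/|n|$.

**Lemma 4 (Posterior Moments)** *Let $\mu$ be smooth, and let $|n|\to\infty$ with $n/|n|\to x$, an interior point. Put $y=(n+\alpha)/(|n|+|\alpha|)$ and $Y=\theta-y$. Then $\mathbb E|Y|^j$ and $\mathbb E|z|^j$ are $O(\varepsilon^{j/2})$ for every $j$, and*
$$\frac{\mathbb E[Yz]}{\varepsilon}\to X(x),\quad \frac{\mathbb Ez^2}{\varepsilon}\to v(x),\quad \frac{\mathbb Ez^3}{\varepsilon^2}\to w(x),\quad \frac{\mathbb Ez^4}{\varepsilon^2}\to3v(x)^2.$$

**Proof.** Let $\mathbb E^\circ$ refer to the Dirichlet distribution with parameter $n+\alpha$, and let $N=|n|+|\alpha|$. Under it, $\theta_s=\Gamma_s/\Gamma$, where the $\Gamma_s$ are independent gamma variables with shapes $Ny_s$, and their sum $\Gamma$ is independent of $\theta$.

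For a linear functional $\lambda$, the variable $\Gamma\lambda(Y)=\sum_s\Gamma_s\lambda(e_s-y)$ has $j$-th cumulant $(j-1)!\,Nc_j$, where $c_j=\sum_sy_s\lambda(e_s-y)^j$ and $c_1=0$. Dividing its moments by $\mathbb E^\circ\Gamma^j=N(N+1)\cdots(N+j-1)$ gives
$$\mathbb E^\circ Y=0,\qquad \mathbb E^\circ\lambda(Y)^3=\frac{2c_3}{(N+1)(N+2)}.$$
It also shows that all moments of $Y/\sqrt\varepsilon$ converge to those of a centered Gaussian vector $Z$ with $E\lambda(Z)^2=\sum_sx_s\lambda(e_s-x)^2$.

Now let $\lambda=df$, $B=d^2f$, and $\pi=d\log p$, evaluated at $y$ (or at $x$ when applied to $Z$). The posterior has density $1+\pi(Y)+O(|Y|^2+\varepsilon)$ with respect to the Dirichlet distribution, and
$$\xi:=f(\theta)-f(y)=\lambda(Y)+\tfrac12B(Y,Y)+O(|Y|^3).$$
Thus $\mathbb E\xi=\varepsilon k+o(\varepsilon)$, where $k=E[\lambda(Z)\pi(Z)+\frac12B(Z,Z)]$. Since $z=\xi-\mathbb E\xi$, $E[Z\lambda(Z)]=X$, and $E\lambda(Z)^2=v$, all claims follow except the one about $\mathbb Ez^3$.

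For that claim, the Gaussian fourth-moment formula gives
$$E[\lambda(Z)^3\pi(Z)]=3vE[\lambda(Z)\pi(Z)],\qquad E[\lambda(Z)^2B(Z,Z)]=vEB(Z,Z)+2B(X,X).$$
Therefore
$$\mathbb E\xi^3=\mathbb E^\circ\big[\lambda(Y)^3+\lambda(Y)^3\pi(Y)+\tfrac32\lambda(Y)^2B(Y,Y)\big]+O(\varepsilon^{5/2})=\varepsilon^2(w+3vk)+o(\varepsilon^2).$$
Finally, $\mathbb Ez^3=\mathbb E\xi^3-3\,\mathbb E\xi\,\mathbb E\xi^2+2(\mathbb E\xi)^3=\varepsilon^2w+o(\varepsilon^2)$. ■

**Proof of Lemma 1.**

Take samples as in Lemma 4 and a small neighborhood $O$ of $x$. The identity $\tau_\nu(n)=\varphi(\tau)$ says
$$\int\theta^n\,\big(d\nu_1-\varphi(\tau)\,d\bar\nu\big)=0. \tag{5}$$
The function $\sum_sx_s\log\theta_s$ is uniquely maximized at $x$, and $\bar\mu$ charges every neighborhood of $x$. Hence $\sup_{\theta\notin O}\theta^n/M_\mu(n)$ is exponentially small in $|n|$. Dividing (5) by $M_\mu(n)$ gives
$$\mathbb E\big[\mathbf 1_O\,\rho\,(\varphi(f)-\varphi(\tau))\big]=O(\varepsilon^3). \tag{6}$$
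The posterior probability of the complement of $O$ is also exponentially small. We may therefore drop $\mathbf 1_O$ after a Taylor expansion.

(a) Expand $\rho$ around $y$ and $\varphi$ around $\tau$. Since $\mathbb Ez=0$, the left side of (6) equals
$$\varphi'(\tau)\,d\rho_y(\mathbb E[Yz])+\tfrac12\rho(y)\varphi''(\tau)\,\mathbb Ez^2+O(\varepsilon^{3/2}).$$
Dividing by $\varepsilon$ and using Lemma 4, we get $\varphi'(f)X\rho+\frac12\rho\varphi''(f)v=0$ at $x$. Multiplying by $2\rho$ gives (a).

(b) Now $\rho$ is proportional to $\varphi'(f)^{-1/2}$ on $O$. So (6) becomes $\mathbb E[\mathbf 1_OG(f)]=O(\varepsilon^3)$, where
$$G(u)=\frac{\varphi(u)-\varphi(\tau)}{\sqrt{\varphi'(u)\varphi'(\tau)}}.$$
Direct differentiation shows that
$$G''=-\tfrac12\Lambda G,\qquad G(\tau)=0,\qquad G'(\tau)=1. \tag{7}$$
Hence $G(f)=z-\frac1{12}\Lambda(\tau)z^3-\frac1{24}\Lambda'(\tau)z^4+O(|z|^5)$ on $O$. Taking expectations,
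$$2\Lambda(\tau)\,\mathbb Ez^3+\Lambda'(\tau)\,\mathbb Ez^4=O(\varepsilon^{5/2}).$$
Dividing by $\varepsilon^2$ and using Lemma 4 gives (2). ■

**Proof of Theorem 2.**

Identify an urn with its probability $\theta\in[0,1]$ of signal 1.

*Step 1: The rival is smooth between rest points.* Let $W$ be the open interval between two consecutive rest points. Consider large samples whose frequency $n_1/|n|$ lies in a fixed compact subinterval of $W$, and put $\tau^s=\tau_\mu(n+e_s)$. We have
$$\tau^1-\tau=\frac{\mathbb E[\theta z]}{\mathbb E\theta},\qquad \tau-\tau^2=\frac{\mathbb E[\theta z]}{1-\mathbb E\theta}.$$
By Lemma 4 and compactness, $\tau,\tau^1,\tau^2$ are distinct, differ by $O(\varepsilon)$ uniformly, and stay in a compact subset of $J$. Equations (4) for the two theories give
$$\frac{M_\mu(n+e_1)}{M_\mu(n)}=\frac{\tau-\tau^2}{\tau^1-\tau^2},\qquad \frac{M_\nu(n+e_1)}{M_\nu(n)}=\frac{\varphi(\tau)-\varphi(\tau^2)}{\varphi(\tau^1)-\varphi(\tau^2)},$$
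and symmetrically for $e_2$. On compact subsets of $J$, Taylor's formula gives
$$\frac{\varphi(u)-\varphi(t)}{u-t}=\sqrt{\varphi'(u)\varphi'(t)}\,\big(1+O((u-t)^2)\big).$$
It follows that
$$L(n)=\log\frac{M_\nu(n)\sqrt{\varphi'(\tau_\mu(n))}}{M_\mu(n)}$$
satisfies $L(n+e_s)-L(n)=O(|n|^{-2})$.

Take two such samples of size at least $N$. Starting from the smaller one, $n$, adjust the frequency by at most $|n|$ pairs of steps $+e_s,-e_t$. Then move outward along a ray to the other sample. The path stays within a slightly larger compact subinterval of $W$, and $L$ changes by $O(1/N)$ along it. Thus $L$ converges to a finite constant as $|n|\to\infty$, uniformly on compact subintervals of $W$.

Under any theory, the joint law of the state and the sample frequency converges weakly to the joint law of the state and the urn. Testing against continuous functions with compact support in $W$, we conclude that on $W$
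$$d\bar\nu=c_W\,\varphi'(f)^{-1/2}\,d\bar\mu,\qquad d\nu_1=\varphi(f)\,d\bar\nu, \tag{8}$$
for some $c_W>0$. Lemma 1(b) gives (2) at all non-rest points. By (R2), $f'(0)\ne0$, so (3) holds near $\theta=0$.

*Step 2: The constant $\kappa$ is zero.* Replace $f$ by $(f-f(0))/f'(0)$, transform $\tau$ in the same way, and replace $\varphi$ by $u\mapsto\pm\varphi(f(0)+f'(0)u)$, with the sign that makes it increasing. This preserves (3) and changes $G$ only by a constant factor. Now $f(\theta)=\theta+O(\theta^2)$, and $u^{4/3}\Lambda(u)\to\kappa$ as $u\downarrow0$.

By (7),
$$G(u)=u-\tau-\tfrac12\int_\tau^u(u-t)\Lambda(t)G(t)\,dt. \tag{9}$$
For $t$ between positive numbers $u$ and $\tau$, we have $|(u-t)(t-\tau)|\le t\,|u-\tau|$. Also $\int_0^\eta t|\Lambda(t)|\,dt=O(\eta^{2/3})$. Dividing (9) by $u-\tau$ and taking suprema gives, for small $\eta$,
$$G(u)=(u-\tau)\big(1+O(\eta^{2/3})\big)\quad\text{uniformly in }u,\tau\in(0,\eta]. \tag{10}$$
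Taking $u=\eta$ in (10) shows that $\varphi'(\tau)^{-1/2}$ stays bounded as $\tau\downarrow0$.

Fix $n_1\ge1$ and a small $\delta>0$, and let $n_2=N\to\infty$. Put $x=n_1+\alpha_1$. The posterior density of $y=N\theta$ converges to the gamma density with shape $x$. On $y<N\delta$ it is bounded by a constant times $y^{x-1}e^{-y/2}$. The posterior mass of $\{\theta\ge\delta\}$ is exponentially small. In particular, $N\tau\to x$.

An atom of $\nu$ at 0 contributes nothing to (5), since $n_1\ge1$. The region $\theta\ge\delta$ contributes an exponentially small amount, whereas $M_\mu(n)$ decays polynomially. By (8), $\mathbb E[\mathbf 1_{\theta<\delta}G(f)]$ is exponentially small. By (9) and $\mathbb Ez=0$, so is
$$\mathbb E\Big[\mathbf 1_{\theta<\delta}\int_\tau^f(f-t)\Lambda(t)G(t)\,dt\Big].$$
Multiply by $N^{5/3}$ and rescale $t$ by $N$. By (10) and the inequality after (9), the rescaled integral is bounded by a constant times $(1+y)^{5/3}$. Dominated convergence yields, for $y$ gamma with shape $x$,
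$$0=\kappa\,E\int_x^y(y-t)(t-x)\,t^{-4/3}\,dt=\frac{27\kappa}{5}\Big[\Big(x+\frac19\Big)\frac{\Gamma(x+2/3)}{\Gamma(x)}-x^{5/3}\Big].$$
To evaluate the expectation, note that $(t-x)t^{-4/3}$ is the second derivative of $\frac9{10}t^{5/3}+\frac92xt^{2/3}$, and that $Ey=x$.

Suppose $\kappa\ne0$. Then the bracket vanishes for every $x\in\alpha_1+\{1,2,\dots\}$. Comparing $x$ with $x+1$ and cubing gives
$$\Big(\frac{(x+10/9)(x+2/3)}{(x+1/9)\,x}\Big)^3=\Big(\frac{x+1}{x}\Big)^5$$
at infinitely many points, and hence as an identity of rational functions. It fails at $x=-1$. So $\kappa=0$. By Lemma 2(a), the original $\varphi$ equals $(au+b)/(cu+d)$ on $J$, with $ad-bc>0$.

*Step 3: The theories are equivalent.* Put $\zeta_1=a\mu_1+b\bar\mu$ and $\zeta=c\mu_1+d\bar\mu$. These signed measures are linearly independent because $f$ is not constant. The identity $\tau_\nu=\varphi\circ\tau_\mu$ says that $\zeta_1\otimes\bar\nu$ and $\nu_1\otimes\zeta$ give the same integral to every function
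$$(\theta\theta')^{n_1}\big((1-\theta)(1-\theta')\big)^{n_2}.$$
These functions span the symmetric polynomials in $(\theta,\theta')$. By uniform approximation, $\zeta_1(h)\,\bar\nu(h)=\nu_1(h)\,\zeta(h)$ for every continuous $h$.

On the kernel of $\zeta$, the product of the linear functionals $\zeta_1$ and $\bar\nu$ vanishes. Since $\zeta_1$ does not vanish identically there, $\bar\nu$ does. So $\bar\nu$ is a nonzero multiple of $\zeta$, and $\nu_1$ is the same multiple of $\zeta_1$. Rescaling $(a,b,c,d)$ gives (1). ■

**Proof of Theorem 3.**

We use the case $k=1$, $d=2$ of Theorem 4.3 in Develin, Martin, and Reiner (2007).

**Proposition (Slope Independence)** *Let $I$ be a finite family of nonzero vectors in a finite-dimensional complex vector space. Let $A$ and $M$ range over linear functionals, with $M$ nonzero at each member of $I$. The vectors $(A(\ell)/M(\ell))_{\ell\in I}$ are Zariski dense in $\mathbb C^I$ if and only if $|I'|<2\operatorname{rank}I'$ for every nonempty $I'\subseteq I$.*

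For $t\in\mathbb R^{\mathcal I}$, let $R(t)$ be the $|\mathcal I|\times2r$ matrix of the linear system
$$A(\ell)-t_\ell M(\ell)=0,\qquad \ell\in\mathcal I.$$
Up to a positive scaling of rows, $R(\tau_\mu)$ is the Jacobian of the prediction map $(A,M)\mapsto\tau_\mu$. A rational map with Zariski dense image has a surjective differential somewhere. A nonzero minor of its Jacobian is then nonzero at almost every real point. The Proposition therefore implies:

$(*)$ *If $I\subseteq\mathcal I$ is sparse, the rows of $R(\tau_\mu)$ indexed by $I$ are linearly independent for almost every theory.*

Part 1 follows, since the prediction map is then a submersion at almost every interior point of $C$.

For part 2, we may replace $\mathcal I$ by a minimal subset that is not sparse. Restricting functionals to a subspace is a surjective linear map, so null sets pull back to null sets. Minimality gives $|\mathcal I|=2r$. Since questions are pairwise nonproportional, $|\mathcal I|\ge4$.

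The polynomial $Q(t)=\det R(t)$ is affine in each coordinate and vanishes at the predictions of every theory. By $(*)$, for almost every theory the rows other than $\ell$ have a one-dimensional kernel, spanned by its pair $(A,M)$. Since $M(\ell)\ne0$, it follows that $\partial_\ell Q(\tau_\mu)\neq0$ for every $\ell$. Near such a pair, the prediction map has rank $2r-1$. Its local image is thus an open piece $\mathcal Y$ of the smooth hypersurface $\{Q=0\}$.

The function $Q(\varphi\circ\tau_\mu)$ is analytic on the connected interior of $C$. If it is not identically zero, its zeros form a null set and we are done. Suppose it is identically zero. The zeros of $\Lambda$ are isolated, so we may choose $\mathcal Y$ so that every $\Lambda(t_\ell)$ and every $\partial_\ell Q(t)$ is nonzero, with constant sign, on $\mathcal Y$.

Apply $\varphi$ coordinatewise to $\mathcal Y$. Among nonzero polynomials that are affine in each coordinate and vanish on a nonempty open piece of $\varphi(\mathcal Y)$, choose $\tilde Q$ of least degree. One exists because $Q$ qualifies. By minimality its gradient does not vanish identically on that piece. After shrinking $\mathcal Y$, the gradient is a nonzero normal vector throughout $\varphi(\mathcal Y)$. It is proportional to $(\partial_\ell Q(t)/\varphi'(t_\ell))_\ell$, so all of its coordinates are nonzero.

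Fix all coordinates except $t_k$ and $t_\ell$. The equation $Q=0$ gives $t_\ell=\psi(t_k)$, where $\psi$ is linear-fractional and $\psi'=-\partial_kQ/\partial_\ell Q$. The equation $\tilde Q=0$ gives $\varphi\circ\psi=\tilde\psi\circ\varphi$, where $\tilde\psi$ is also linear-fractional. The chain rule for $\Lambda$ yields
$$\frac{\Lambda(t_\ell)}{(\partial_\ell Q)^2}=\frac{\Lambda(t_k)}{(\partial_kQ)^2}.$$
Put $\gamma_\ell(u)=\operatorname{sign}(\partial_\ell Q)\sqrt{|\Lambda(u)|}$. Then $(\gamma_\ell(t_\ell))_\ell$ is normal to $\mathcal Y$ at every $t\in\mathcal Y$.

The curves of pairs $(A+\epsilon M,M)$ and $(A,M-\epsilon A)$ show that $(1)_\ell$ and $(t_\ell^2)_\ell$ are tangent to $\mathcal Y$. Hence
$$\sum_\ell t_\ell^{\,j}\gamma_\ell(t_\ell)=0\quad\text{on }\mathcal Y,\qquad j=0,2.$$
The gradient of the left side must be normal to $\mathcal Y$. So the value of $(u^j\gamma_\ell)'/\gamma_\ell$ at $u=t_\ell$ is the same for all $\ell$.

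We can vary $t_k$ while holding $t_\ell$ fixed, by adjusting a third coordinate. Thus $(u^j\gamma_k)'/\gamma_k$ equals a constant $c_j$ on an interval. This gives $c_2=2u+c_0u^2$ on an interval, a contradiction. ■

**Proof of Lemma 3.**

Let $V_T$ be the space of complex homogeneous polynomials of degree $T$ in $z_0,\dots,z_m$. The unitary group acts irreducibly on it, and monomials are orthogonal for the invariant inner product. Identify $\theta^n$ with $z_0^{T-|n|}z_1^{n_1}\cdots z_m^{n_m}$. Let $\Pi$ be the orthogonal projection onto the span of the monomials in $I$. For a nonzero linear form $\lambda$, let $P_\lambda$ be the orthogonal projection with kernel $\lambda V_{T-1}$. It has rank $r$.

A polynomial in $V_T$ vanishes on $\{1\}\times\Theta$ exactly when it is divisible by $\lambda_0=z_0-z_1-\dots-z_m$. So $\operatorname{rank}I=\operatorname{rank}(\Pi P_{\lambda_0}\Pi)$. Rescaling the variables preserves the span of $I$. The same equality therefore holds for every $\lambda$ with no zero coefficient.

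The eigenvalues of $\Pi P_\lambda\Pi$ lie in $[0,1]$, so $\operatorname{rank}I\ge\operatorname{tr}(\Pi P_\lambda)$ for such $\lambda$. By Schur's lemma, the average of $P_\lambda$ over the unit sphere is $\frac{m}{T+m}$ times the identity. Averaging gives $\operatorname{rank}I\ge\frac m{T+m}|I|$.

Suppose equality holds. Then, for some $\lambda$ with no zero coefficient, every eigenvalue of $\Pi P_\lambda\Pi$ is 0 or 1. Each eigenvector in the range of $\Pi$ is then either fixed or annihilated by $P_\lambda$. So $P_\lambda$ commutes with $\Pi$, and $\Pi$ preserves $\lambda V_{T-1}$.

For a monomial $\omega$ of degree $T-1$, we have $\Pi(\lambda\omega)=\lambda'\omega$, where $\lambda'$ is a sum of some of the terms of $\lambda$. This is divisible by $\lambda$ only if $\lambda'$ is $0$ or $\lambda$. Hence $I$ contains all or none of $z_0\omega,\dots,z_m\omega$. Any two monomials of degree $T$ are linked by such exchanges of one variable, so $I$ is empty or equals $\mathcal I_T$. ■

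**Proof of Theorem 4.**

Every interior point of $C$ arises from measures with full support, as one sees by first subtracting a small multiple of a full-support pair. It therefore corresponds to a theory in the sense of Section 2.

By Lemma 3, $\mathcal I_T$ is sparse exactly when $T<m$. The claims about detection follow from Theorem 3.

If $T<m$ and $m\ge3$, the kernel of $R(\tau_\mu)$ has dimension at least $2r-|\mathcal I_T|=r(m-T)/m$. This is at least 2, since $r=m$ for $T=1$ and $r\ge m(m+1)/2$ for $T\ge2$. An interior pair can thus be moved within the kernel to a nonproportional pair that makes the same predictions.

Now let $T\ge m$. For $|n|\le T-m$, the questionnaire $\theta^n\mathcal I_m$ has the same linear dependencies as $\mathcal I_m$. Its size is twice its rank, and by Lemma 3 all of its proper subsets are sparse. By $(*)$, for almost every theory, the predictions determine $(A,M)$ on it up to a scalar. Equivalently, system $(n,m)$ has a one-dimensional solution space.

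These questionnaires cover $\mathcal I_T$, and those for $n$ and $n+e_s$ share the question $\theta^{n+e_s}$. Hence all the scalars agree. The normalization of total probability to one fixes their common value. ■
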